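# Reflection Beyond the Ball: Worst-Case Hardness of a Single Reflected Step over Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected generative models keep their samples feasible by letting each solver step bounce off the boundary of the constraint set. Gauge flow matching (GFM) moves this operation to a ball or a cube, where it has a closed form, and pays for the move with distortion. We ask whether the step can be computed efficiently on other convex sets. We prove worst-case lower bounds that hold for short steps and for sets arbitrarily close to these two bodies.

Suppose the ratio of outer to inner radius is at most $1+\eta$, with $0<\eta<1$, and the step is at most $\eta$ inner radii long. One reflection then locates the endpoint within $8\sqrt\eta$ step lengths. We show that error $\sqrt\eta/8$ is PSPACE-hard for convex quadratic constraints. For a family of convex semialgebraic sets of fixed dimension, the same error requires exponential deterministic time, with no complexity assumption, although their gauge mappings take polynomial time. For polytopes arbitrarily close to the cube, error $1/6$ is PSPACE-hard. The proofs construct exact convex billiards that run an exponentially long computation inside one short step. The results concern the discrete step on specially chosen inputs, not typical inputs or the continuous reflected ODE.

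## 1 Introduction

Many applications of diffusion and flow models require samples that lie in a given convex set $\mathcal C$. A standard way to ensure this is reflection. When a solver step reaches the boundary, its remainder is mirrored, and this is repeated until the whole length is used (Fishman et al., 2023; Xie et al., 2024).

GFM (Anonymous) starts from the observation that reflection is expensive except on simple sets. It reflects in a unit ball and then applies a gauge mapping $\Phi$ onto $\mathcal C$. As a result, its Wasserstein bound is that of reflected flow matching multiplied by the Lipschitz constant $L_\Phi$. Gauge mappings exist between any two convex bodies, so a natural improvement is to reflect in a body closer to $\mathcal C$, or in $\mathcal C$ itself, using a better algorithm.

However, the evidence against this improvement consists of running times of particular implementations. Counting bounces does not settle the question either: a step in the ball can bounce arbitrarily often and still has a closed form. This work gives lower bounds that apply to every algorithm for the step.

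▷ In Sec. 4, we turn any reversible program into an exact billiard trajectory in a *convex* set, and compress exponentially many of its operations into one short step.

▷ In Sec. 5, we show that near the ball a single reflection is, up to a factor of 64, the most accurate polynomial-time method in the worst case. For quadratic constraints this assumes $\mathrm P\ne\mathrm{PSPACE}$. For semialgebraic constraints it is *unconditional*.

▷ In Sec. 6, we treat linear constraints. Near the cube the step is PSPACE-hard, and it is PSPACE-complete when a bound on the clearance from corners is supplied. For a ball cut by half-spaces, the Strong Exponential Time Hypothesis (SETH) forces the exponent of the running time to grow at least quadratically in the radius ratio.

## 2 Related Work

Table 1 compares the closest results.

**Reflected Generation:** The step studied here is the inner loop of Algorithm 1 of Xie et al. (2024), who also give its closed form on the cube. It appears as well in reflected diffusion (Fishman et al., 2023) and in the billiard walk (Gryazina & Polyak, 2014). Algorithm 4 of the GFM paper stops the loop after one reflection.

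**Collision Counts:** Sinai (1978) and Burago et al. (1998) bound the number of collisions near a corner. Burago & Ivanov (2021) construct exponentially many collisions in a cone close to an orthant. Our binary polygon clock exhibits the same phenomenon, with the added property that the collisions are equally spaced in time. Such counts give lower bounds only for algorithms that trace every bounce.

**Computation by Billiards:** Fredkin & Toffoli (1982) simulate circuits with colliding balls. Moore (1990) encodes Turing machine tapes in Cantor sets of real coordinates. Reif et al. (1994) prove PSPACE-hardness and undecidability results for ray tracing, and Miranda & Ramos (2025) show that planar billiards are Turing complete. These constructions require neither a convex region nor a short path.

**Reversible Computation:** We use the history and recursive uncomputation techniques of Bennett (1973; 1989). The PSPACE-hardness of iterating a reversible circuit is known (Eppstein, 2023). Appendix A recalls these arguments in the form we need.

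*Table 1: Lower bounds for reflected trajectories.*

| Work | Convex region | Short path | Conclusion |
|---|---|---|---|
| Reif et al. (1994) | ✗ | ✗ | PSPACE-hard or undecidable |
| Miranda & Ramos (2025) | ✗ | ✗ | Undecidable |
| Burago & Ivanov (2021), cones | ✓ | ✓ | Exponentially many bounces |
| Thm. 5.2(i), quadratic, near the ball | ✓ | ✓ | PSPACE-hard to approximate |
| Thm. 5.2(ii), semialgebraic, near the ball | ✓ | ✓ | Exponential time to approximate |
| Thm. 6.1, polytopes near the cube | ✓ | ✓ | PSPACE-hard to approximate |

In summary, we know of no earlier computational hardness result for a short trajectory in a convex set.

## 3 Problem Statement

Let $\mathcal C\subset\mathbb R^n$ be closed and convex, let $x\in\operatorname{int}\mathcal C$, and let $v\ne0$. A particle starts at $x$ with velocity $v$ and moves for unit time. At a boundary point with normal $\nu$, its velocity $u$ becomes
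$$R_\nu u=u-2\langle u,\nu\rangle\nu/\|\nu\|^2 .$$
The step is **regular** if the particle meets the boundary finitely often, each time at a point with a unique supporting hyperplane. We write $\mathrm{Refl}_{\mathcal C}(x,v)$ for its final position.

Computing the step with **relative error $\epsilon$** means returning a point within $\epsilon\|v\|$ of $\mathrm{Refl}_{\mathcal C}(x,v)$, under the promise that the step is regular. The point need not be feasible. All data are rational, and $L$ is their total bit length. Our hardness reductions run in polynomial time and make one call to this problem.

As in GFM, $r_{\rm i}$ and $r_{\rm o}$ are the inner and outer radii of $\mathcal C$ about a given interior point, which we take to be the origin.

**Open issue:** In a ball, successive collision points differ by a fixed planar rotation. In a cube, the coordinates move independently. Does some efficient method extend to all convex sets near these two bodies, at least for short steps and approximate answers?

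## 4 Computation inside One Reflected Step

The construction has three parts. A *machine* performs the computation, a *clock* fits it into a short step, and a *readout* turns the answer into a visible deflection. Proofs are in Appendix B.

### 4.1 Timed Orbits

**Definition 4.1** (Timed orbit). Let $g:\mathbb R^n\to\mathbb R$ be convex. Points $x_0,\dots,x_{T+1}$ form a *timed orbit* of $g$ if all *flights* $x_{k+1}-x_k$ have the same length and, for $1\le k\le T$, the function $g$ is differentiable at $x_k$ with
$$g(x_k)=0,\qquad \nabla g(x_k)=2x_k-x_{k-1}-x_{k+1}\ne0. \tag{1}$$
We call $2x_k-x_{k-1}-x_{k+1}$ the *kick* at $x_k$.

**Proposition 4.1** (Superposition).

(i) *For a timed orbit, the polygonal path $x_1,\dots,x_T$ is a billiard trajectory in $\{g\le0\}$. Its vertices have unique supporting hyperplanes, and $g<0$ between them.*

(ii) *If $(y_k)$ and $(w_k)$ are timed orbits of $g$ and $h$, then for every $\mu>0$ the points $x_k=(y_k,\mu w_k)$ form a timed orbit of*
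$$G(y,U)=g(y)+\mu^2h(U/\mu). \tag{2}$$

As $\mu\to0$, the second orbit shrinks to a point. When $h$ is Lipschitz, the set $\{G\le0\}$ nevertheless stays wide in the $U$ directions. This is how a long computation fits inside a well-rounded set.

### 4.2 Programs as Convex Billiards

A *register* is either a bit, with values $\pm1\in\mathbb R$, or a point of the unit circle in $\mathbb R^2$. A *state* $\xi\in\mathbb R^{n_0}$ lists the values of all registers.

**Definition 4.2** (Program). A *gate* consists of three registers, a compact set $S$ of joint values for them, and a continuous injection $\phi$ from $S$ to their joint values. We view joint values as vectors of $\mathbb R^{n_0}$ that vanish on all other registers, so $\|c\|^2=\|\phi(c)\|^2=3$ for $c\in S$.

A *program* is a list of $p\ge2$ gates, repeated cyclically. Its *run* from $\xi_0$ is
$$\xi_{t+1}=\xi_t-a_t+\phi_t(a_t),$$
where $a_t$ is the part of $\xi_t$ in the registers of gate $t$. We require $a_t\in S_t$ for all $t\ge0$. The *answer at time $t^*$* is the value of a designated bit of $\xi_{t^*}$.

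Let $\mathbf e_k$ be the standard basis of $\mathbb R^{2p}$, indexed modulo $2p$, and set
$$w_{2t}=(\xi_t,\,0,\,2\mathbf e_{2t}),\qquad w_{2t+1}=(\xi_t-a_t,\,a_t,\,2\mathbf e_{2t+1}). \tag{3}$$
The three active registers move to a scratch copy and return with their new values. The last block records the position in the program.

**Proposition 4.2** (Convex machine). *Every program has an explicit compact set $\mathcal K$ of vectors of norm at most $7$ such that, for every run, (3) is a timed orbit of*
$$h(w)=\max_{b\in\mathcal K}\langle b,w\rangle-14,$$
*with flights of length $\sqrt{14}$. The maximizer at each $w_k$, $k\ge1$, is unique. If all registers are bits, $\mathcal K$ consists of at most $72p$ integer vectors. If all gates are semialgebraic over $\mathbb Q$, so is $h$.*

### 4.3 Clocks

From now on $\sigma\le1/100$ is the reciprocal of an integer, and $O(\sigma)$ hides only absolute constants.

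**Definition 4.3** (Clock). A *$(T,d,\sigma)$-clock* consists of a finite maximum $g=\max_i g_i$ of differentiable convex functions, a timed orbit $y_0,\dots,y_{T+1}$ of $g$, distinct coordinate vectors $e,f_1,\dots,f_d$, and a rational $\gamma>0$, such that:

- **(C1)** the flights have length in $[\sigma^2/T,\,4\sigma^2/T]$ and make an angle at most $20\sigma$ with $e$;
- **(C2)** within distance $6\sigma$ of $y_1$, each $\nabla g_i$ has norm at least $\gamma$ and makes an angle at most $20\sigma$ with some $f_j$.

**Proposition 4.3** (Two clocks).

(i) *For every $T$ there is a $(T,1,\sigma)$-clock on the unit circle in $\mathbb R^2$, with $y_0=f_1$, $g(y)=\gamma(\|y\|^2-1)$ and $\gamma=2/(1+T^2/\sigma^4)$.*

(ii) *If $q\ge2$ is a power of two and $q^d>T$, there is a $(T,d,\sigma)$-clock in $\mathbb R^{2d}$ with $d(q-1)$ affine pieces. Its coefficients and orbit points have bit length $\mathrm{poly}(d,\log q,\log\sigma^{-1})$. The pieces, and any one orbit point, can be computed in $q$ times such a polynomial.*

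### 4.4 Readout

Fix a run and a time $t^*\ge2$, and put $T=2t^*+1$. Combine either clock with the machine through (2), and set
$$\mu=\sigma\min\{\gamma,\sigma^2/T\},\qquad x=\frac{x_1+x_2}2,\qquad v=\frac T\sigma(x_2-x_1),\qquad f=\frac{f_1+\dots+f_d}{\sqrt d}.$$

**Proposition 4.4** (Readout). *There is an absolute constant $c_0>0$ with the following property. Let $s\in(0,1/3]$ be rational and let $\sigma\le c_0s/\sqrt d$. Then $\|v\|\le5\sigma$, and there are rational affine functions $H_\pm$ with*
$$\nabla H_+=f+2se+O(\sigma),\qquad \nabla H_-=f+3se+O(\sigma)$$
*such that:*

(i) *the step $(x,v)$ is regular in $\mathcal D=\{G\le0,\ H_+\le0,\ H_-\le0\}$, and all three inequalities are strict at its two ends;*

(ii) *the answer at time $t^*$ can be read in polynomial time from any point within $s\|v\|/2$ of $\mathrm{Refl}_{\mathcal D}(x,v)$.*

*The functions $H_\pm$ are computed from $O(\log(d/\mu))$-bit approximations of $y_{T-1}$ and $y_T$, without running the program.*

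## 5 Complexity Analysis near the Ball

**Proposition 5.1** (Accuracy of one reflection). *Let $0<\eta<1$, $r_{\rm o}/r_{\rm i}\le1+\eta$ and $\|v\|\le\eta r_{\rm i}$, and suppose the step is regular. Reflecting at the first collision and ignoring all later ones gives relative error less than $8\sqrt\eta$. Using the radial vector $x$ in place of the normal gives relative error less than $4\sqrt\eta$.*

The first method is Algorithm 4 of the GFM paper. The second needs only the first collision time, which bisection approximates from membership tests. The next theorem shows that the order $\sqrt\eta$ cannot be improved efficiently.

**Theorem 5.2** (Hardness near the ball). *Fix rationals $0<\ell\le\eta<1$. Consider computing regular steps with relative error $\sqrt\eta/8$, on instances with $r_{\rm o}/r_{\rm i}\le1+\eta$ and $\|v\|\le\ell r_{\rm i}$.*

(i) *The problem is PSPACE-hard for sets given by linear and convex quadratic inequalities.*

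(ii) *There are a fixed dimension $n$ and a fixed convex function $h:\mathbb R^{n-2}\to\mathbb R$, semialgebraic over $\mathbb Q$, for which the problem is EXP-hard on sets of the form*
$$\{(y,U):\|y\|^2+\lambda h(U/\mu)\le1\}\ \cap\ \text{a ball}\ \cap\ \text{two half-spaces}, \tag{4}$$
*where $\lambda,\mu>0$ are part of the input. For some $c>0$, no deterministic algorithm solves it on these sets in time $O(2^{cL})$.*

**Remark 1** (Comparison to gauge mappings). The sets in (i) have closed-form gauge functions. In (ii), the epigraph of $h$ has a fixed quantifier-free description by the Tarski–Seidenberg theorem. Membership therefore costs $O(1)$ arithmetic operations, and bisection evaluates the gauge mapping in polynomial time. Part (ii) is thus an unconditional exponential separation between the gauge mapping and the reflected step on the same set.

**Remark 2** (Role of curvature). For $\eta\le1/6$, a step as in Prop. 5.1 meets each facet of a polytope at most once, so it can be traced directly. Curved constraints are therefore essential in Theorem 5.2 for small $\eta$.

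Proofs are in Appendix C.

## 6 Beyond the Ball: Linear Constraints

Near the cube, which is the other latent body tested in GFM, linear constraints already suffice.

A step in a polytope has **clearance $\delta$** if two conditions hold. Its two ends are at distance at least $\delta$ from every constraint hyperplane. Each collision point is at distance at least $\delta$ from every constraint hyperplane except the one being hit.

**Theorem 6.1** (Hardness near the cube). *Fix rationals $\eta,\ell\in(0,1)$. Computing regular steps with relative error $1/6$ is PSPACE-hard for polytopes given by inequalities, even when*
$$(1-\eta)[-1,1]^n\subseteq\mathcal C\subseteq[-1,1]^n,\qquad\|v\|\le\ell r_{\rm i}.$$
*It remains hard when a valid clearance $\delta>0$ is supplied in binary. Given such a clearance, the step in any polytope can be computed with this error in polynomial space.*

The radius ratio of the cube is $\sqrt n$. For a bounded ratio we obtain a polynomial lower bound with an explicit exponent. SETH asserts that for each $\epsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables has no $O(2^{(1-\epsilon)N})$-time algorithm (Impagliazzo & Paturi, 2001).

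**Theorem 6.2** (Dependence on the radius ratio). *Fix an integer $d\ge2$ and numbers $\kappa>\sqrt d$ and $\ell,\epsilon\in(0,1)$. Consider Euclidean balls cut by half-spaces, with $r_{\rm o}/r_{\rm i}\le\kappa$, and regular steps with $\|v\|\le\ell r_{\rm i}$ that never touch the sphere. Under SETH, no algorithm computes these steps with relative error $1/6$ in time $O(L^{d-\epsilon})$.*

For comparison, the gauge mapping of a ball cut by $m$ half-spaces costs $O(mn)$ operations for every $\kappa$. Proofs are in Appendix D.

## 7 Conclusion and Limitations

In the worst case, the efficient reflected step of the ball does not extend to any neighbourhood of the ball. The same holds for the cube among polytopes, unless $\mathrm P=\mathrm{PSPACE}$. Hence the distortion in GFM cannot be removed by a general, fast routine for reflecting in the original set.

Three limitations remain. (i) Our instances use grazing trajectories specified to high precision. For a stationary billiard, the expected number of collisions is polynomially bounded (see, e.g., Liu et al., 2026), and we make no average-case claim. (ii) We bound the cost of the discrete step. The results do not exclude other approximations of the reflected ODE, such as projection schemes, and they give no lower bound on Wasserstein error. (iii) We do not know whether the problem is EXP-hard for quadratic constraints, or whether it is hard for simplices.

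## References

Anonymous. Gauge flow matching: Efficient constrained generative modeling over general convex set and beyond. Manuscript under double-blind review.

C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 17, 1973.

C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 18, 1989.

D. Burago, S. Ferleger, and A. Kononenko. Uniform estimates on the number of collisions in semi-dispersing billiards. *Ann. of Math.*, 147, 1998.

D. Burago and S. Ivanov. Examples of exponentially many collisions in a hard ball system. *Ergodic Theory Dynam. Systems*, 41, 2021.

D. Eppstein. The complexity of iterated reversible computation. *TheoretiCS*, 2, 2023.

N. Fishman, L. Klarner, V. De Bortoli, E. Mathieu, and M. Hutchinson. Diffusion models for constrained domains. arXiv:2304.05364, 2023.

E. Fredkin and T. Toffoli. Conservative logic. *Int. J. Theor. Phys.*, 21, 1982.

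E. Gryazina and B. Polyak. Random sampling: Billiard walk algorithm. *European J. Oper. Res.*, 238, 2014.

J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Trans. Amer. Math. Soc.*, 117, 1965.

R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62, 2001.

Y. P. Liu, R. Peng, A. Stepin, and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.

E. Miranda and I. Ramos. Two-dimensional billiards are Turing complete. arXiv:2512.19156, 2025.

C. Moore. Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.*, 64, 1990.

J. H. Reif, J. D. Tygar, and A. Yoshida. Computability and complexity of ray tracing. *Discrete Comput. Geom.*, 11, 1994.

Ya. G. Sinai. Billiard trajectories in a polyhedral angle. *Russian Math. Surveys*, 33, 1978.

T. Xie, Y. Zhu, L. Yu, T. Yang, Z. Cheng, S. Zhang, X. Zhang, and C. Zhang. Reflected flow matching. arXiv:2405.16577, 2024.

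## A Reversible Programs

In this appendix we write the bit values $-1,+1$ as $0,1$. A *pass* is one execution of the list of gates. Gates on fewer than three registers are padded with idle bits.

**Lemma 1.**

(a) *For each language in PSPACE, an input can be converted in polynomial time into a program on bits, an initial state, and a time $t^*$ in binary, whose answer decides membership.*

(b) *The same holds for $k$-SAT on $N$ variables, for fixed $k$, with program size $\mathrm{poly}(N)$ and $t^*=2^N\mathrm{poly}(N)$.*

(c) *Each language decidable in time $2^{O(N)}$ is decided by one fixed program that is semialgebraic over $\mathbb Q$, with $t^*=2^{O(N)}$. The initial state is rational, has $O(N)$ bits, and is computable in polynomial time.*

*Proof.* Let $\Psi$ be a Boolean circuit and $Y$ a block of bits disjoint from its inputs. The update $Y\leftarrow Y\oplus\Psi$ takes $O(|\Psi|)$ NOT, controlled-NOT and Toffoli gates: compute the wires into zeroed auxiliary bits, add the outputs to $Y$, and undo the computation. A controlled increment of a binary counter is a sequence of such updates, from the top bit down.

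(a) Let $F:\{0,1\}^M\to\{0,1\}^M$ be the next-configuration map of the machine. Choose the encoding so that halting configurations are fixed and one bit marks acceptance. Use blocks $A,B,Z_1,\dots,Z_M$. Let $\Pi_0(X,Y)$ be the instruction $Y\leftarrow Y\oplus F(X)$, and define
$$\Pi_l(X,Y)=\Pi_{l-1}(X,Z_l);\ \Pi_{l-1}(Z_l,Y);\ \Pi_{l-1}(X,Z_l).$$
By induction, if $Z_1,\dots,Z_l$ start at zero, then $\Pi_l$ adds $F^{2^l}(X)$ to $Y$ and restores everything else.

The list $\Pi_M(A,B)$ has $3^M$ instructions. The operands of each can be read from the ternary digits of its index. One pass goes through all ordered pairs of distinct blocks, executes $\Pi_0$ on a pair if a counter selects it, and finally increments the counter. Start with the initial configuration in $A$ and zeros elsewhere. After $3^M$ passes, $B$ holds the halting configuration.

(b) Use an $N$-bit counter, starting at $0$, as the assignment. Start a second counter, of $N+1$ bits, at $2^N-1$. A pass increments the second counter if the assignment is satisfying, and then increments the first. After $2^N$ passes, the top bit of the second counter is the answer.

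(c) Represent a stack of bits $b_1b_2\cdots$ by $u=\sum_i2b_i3^{-i}$, stored on the circle as $(1-u^2,2u)/(1+u^2)$. The gate PUSH acts on a control bit, a data bit and $u\in[0,1]$ by
$$(0,b,u)\mapsto(0,b,u),\qquad(1,b,u)\mapsto\big(1,\,0,\,(2b+u)/3\big).$$
It is a continuous semialgebraic injection on a compact set. Its inverse POP, defined on its image, is also a gate. POP applies to every encoded stack when the control bit or the data bit is $0$. A constant control bit makes either gate unconditional.

Take a one-tape machine with a binary alphabet that decides the language in time $2^{O(N)}$ and idles after halting. Keep its state and scanned symbol in bits, with one state bit marking acceptance. Use two stacks for the halves of the tape and a third for history. One pass does the following:

1. Add the new state, the new symbol and two movement flags into zeroed work bits.
2. Push the old state and symbol onto the history stack, which clears them, and swap in the new values.
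3. If the right flag is set, push the symbol onto the left stack and pop the right stack into it. Treat the left flag symmetrically.
4. Push both flags onto the history stack.

Every gate is applied within its domain, the work bits end at zero, and the pass simulates one machine step. The input occupies $O(N)$ ternary digits of one stack. ∎

## B Proofs for the Construction

### B.1 Proof of Superposition in Prop. 4.1

(i) Let $u^-$ and $u^+$ be the flights into and out of $x_k$. They have equal length, so reflection with normal $u^--u^+=\nabla g(x_k)$ sends $u^-$ to $u^+$. Moreover,
$$\langle\nabla g(x_k),u^+\rangle=-\tfrac12\|u^--u^+\|^2<0 .$$
Since $g$ is convex and vanishes at both ends of each flight of the path, it is negative in between. A convex function that is differentiable at a zero, with nonzero gradient, has a sublevel set whose normal cone there is the ray spanned by that gradient.

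(ii) Squared flight lengths add, and $G(x_k)=0$. The gradient $\nabla G(x_k)=(\nabla g(y_k),\mu\nabla h(w_k))$ is the kick at $x_k$. ∎

### B.2 Proof of the Convex Machine in Prop. 4.2

The first two blocks of the flights in (3) are alternately $(-a_t,a_t)$ and $(\phi_t(a_t),-a_t)$. Every flight therefore has squared length $3+3+8=14$.

Put $\pi_k=4\mathbf e_k-2\mathbf e_{k-1}-2\mathbf e_{k+1}$. Let $\mathcal K$ be the union, over $t$ modulo $p$, of the compact sets
$$\begin{aligned}
\mathcal K_{2t}&=\{(\phi_{t-1}(c)+c',\ -c-c',\ \pi_{2t}) : c\in S_{t-1},\ c'\in S_t\},\\
\mathcal K_{2t+1}&=\{(-c-\phi_t(c),\ 2c,\ \pi_{2t+1}) : c\in S_t\}.
\end{aligned}$$
Their elements are nonzero and have squared norm at most $12+12+24<49$. The kick at $w_{2t}$ is the element of $\mathcal K_{2t}$ with $(c,c')=(a_{t-1},a_t)$. The kick at $w_{2t+1}$ is the element of $\mathcal K_{2t+1}$ with $c=a_t$.

We claim that, for $k\ge1$, the kick is the unique maximizer of $\langle b,w_k\rangle$ over $\mathcal K$, with value $14$.

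- If $k=2t$ and $b\in\mathcal K_k$, then
$$\langle b,w_k\rangle=\langle\phi_{t-1}(c),\phi_{t-1}(a_{t-1})\rangle+\langle c',a_t\rangle+8\le14 .$$
By Cauchy–Schwarz and injectivity, equality holds exactly for $(c,c')=(a_{t-1},a_t)$.
- If $k=2t+1$ and $b\in\mathcal K_k$, then $\xi_t-a_t$ vanishes on the active registers. Hence $\langle b,w_k\rangle=2\langle c,a_t\rangle+8\le14$, with equality exactly for $c=a_t$.
- If $b\in\mathcal K_j$ with $j\not\equiv k\pmod{2p}$, the last block contributes at most $0$. The first two blocks of $b$ consist of four terms, each made of three unit registers. Every register of $w_k$ has norm at most $1$, so $\langle b,w_k\rangle\le12$.

The support function of a compact set is differentiable wherever its maximizer is unique, and its gradient is that maximizer. This gives (1).

For a program on bits, $|\mathcal K_{2t}|\le64$ and $|\mathcal K_{2t+1}|\le8$. For semialgebraic gates, $h$ is semialgebraic by Tarski–Seidenberg. ∎

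### B.3 Proof of the Clocks in Prop. 4.3

Identify $\mathbb R^2$ with $\mathbb C$.

**(i) Circle clock.** Let $M=T/\sigma^2$, $\omega=(M+\mathrm i)/(M-\mathrm i)$ and $y_k=\omega^k$. The flight length $\rho$ satisfies $\rho^2=4/(M^2+1)=2\gamma$, so $\rho\in[1/M,2/M]$. The kick is
$$(2-\omega-\bar\omega)y_k=\rho^2y_k=\nabla g(y_k).$$
The total turning angle is at most $2(T+1)/M\le4\sigma^2$. Thus (C1) and (C2) hold with $f_1=1$ and $e=\mathrm i$. Repeated squaring with rounding gives any $y_k$ to $B$ bits in time $\mathrm{poly}(B,\log M)$.

**(ii) Polygon clock.** We first build one convex arc, and then traverse $d$ copies of it at different rates.

*The arc.* Write $q=2^r$ and consider the $q$ numbers
$$\prod_{i=1}^r(1\pm\mathrm i\,\sigma3^{-i}).$$
They have a common modulus in $[1,2]$, a common denominator $D=\prod_{i=1}^r(3^i/\sigma)$, and arguments in $[-\sigma/2,\sigma/2]$. The arguments are distinct, because each $\arctan(\sigma3^{-i})$ is at most half the previous one.

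List these numbers as $z_1,\dots,z_q$ by decreasing argument. Put $p_l=z_1+\dots+z_l$ for $0\le l\le q$, and
$$\beta_0=-2z_1,\qquad \beta_l=z_l-z_{l+1}\ \ (0<l<q),\qquad \beta_q=2z_q .$$
Then $1/D\le|\beta_l|\le4$. For $0<l<q$, the vector $\beta_l$ is a positive multiple of $\mathrm i(z_l+z_{l+1})$, so it makes an angle at most $\sigma/2$ with $\mathrm i$.

For every $l$, the product $\langle\beta_l,z_i\rangle$ is positive when $i\le l$ and negative when $i>l$. Consequently, on the polygonal arc $p_0,\dots,p_q$,
$$\langle\beta_l,z-p_l\rangle\le0,\quad\text{with equality only at }z=p_l. \tag{5}$$

Let $P$ interpolate $P(l)=p_l$ linearly on $[0,q]$, and extend it to an even function of period $2q$. Then $P(t)=p_l$ exactly when $t\equiv\pm l\pmod{2q}$. At each such $t$, the left derivative minus the right derivative equals $\beta_l$.

*The orbit.* Put $Q_j=q^{d-j}$ and $\varepsilon_j=(\sigma^2/T)(\sigma/D)^{j-1}$, and define
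$$y_k=\big(\varepsilon_jQ_j\,P(k/Q_j)\big)_{j=1}^d,\qquad0\le k\le q^d .$$
Block $j$ of each flight has length $\varepsilon_j|z_1|$, so all flights have equal length. The first block dominates and never reverses. This gives (C1), with $e$ the real axis of block $1$.

*The walls.* For $1\le j\le d$ and $0<l<q$, define $l(i)=q^{i-j}l\bmod 2q$ for $i\ge j$. Thus $l(j)=l$, and $l(i)\in\{0,q\}$ for $i>j$. Writing $y^{(i)}$ for block $i$ of $y$, set
$$g_{j,l}(y)=\sum_{i=j}^d\big\langle\varepsilon_i\beta_{l(i)},\ y^{(i)}-\varepsilon_iQ_i\,p_{l(i)}\big\rangle .$$
By (5), $g_{j,l}(y_k)\le0$ for all $k$.

Given $0<k<q^d$, let $j$ be the least index with $Q_j\mid k$. Then $k/Q_j\equiv\pm l\pmod{2q}$ for a unique $0<l<q$. Call $(j,l)$ the *label* of $k$. At time $k$, blocks $i<j$ have zero kick. Each block $i\ge j$ has $P(k/Q_i)=p_{l(i)}$ and kick $\varepsilon_i\beta_{l(i)}$. So $g_{j,l}(y_k)=0$, and $\nabla g_{j,l}$ is the kick at $y_k$.

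Conversely, $g_{j',l'}(y_k)=0$ forces $P(k/Q_{j'})=p_{l'}$ by (5). Then $Q_{j'}\mid k$ and $qQ_{j'}\nmid k$, so $(j',l')$ is the label of $k$. Exactly one piece is therefore active at $y_k$, which proves (1).

Block $j$ of $\nabla g_{j,l}$ has norm at least $\varepsilon_j/D$, while the later blocks have total norm at most $8\sigma\varepsilon_j/D$. This gives (C2), with $f_j$ the imaginary axis of block $j$ and $\gamma=\varepsilon_d/D$.

The size bounds follow from $\log D=O(r^2+r\log\sigma^{-1})$. The construction only requires sorting the $z_l$ and taking prefix sums. ∎

### B.4 Proof of the Readout in Prop. 4.4

Throughout, $c_0$ is small enough that each $O(\sigma)$ term is a small fraction of $s/\sqrt d$.

*Before the readout.* By (C1) and the choice of $\mu$, the flights of $(x_k)$ have unit direction $e+O(\sigma)$ and length between $\sqrt{14}\,\mu$ and $5\sigma^2/T$. Hence $\|v\|\le5\sigma$, and the whole step stays within $6\sigma$ of $x_1$.

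The function $G$ is the maximum of the pieces
$$G_{i,b}(y,U)=g_i(y)+\mu\langle b,U\rangle-14\mu^2,\qquad b\in\mathcal K .$$
By (C2) and $\|\mu b\|\le7\sigma\gamma$, throughout this neighbourhood
$$\nabla G_{i,b}/\|\nabla G_{i,b}\|=f_j+O(\sigma)\quad\text{for some }j. \tag{6}$$

*The two walls.* Let $\bar x=(\bar y,\bar U)$ be the midpoint of $x_{T-1}$ and $x_T$. Let $U_*$ be the coordinate of the answer bit in the first block of (3). Since $T-1=2t^*$, the number $\bar U_*$ has the sign of the answer, and $|\bar U_*|\in\{\mu/2,\mu\}$.

In the clock space, choose rational vectors $\alpha_+$ and $\alpha_-$ within $\sigma$ of $f+2se$ and $f+3se$ respectively. Choose a rational $\tilde y$ within $\sigma\mu/8$ of $\bar y$. Define
$$H_\pm(y,U)=\langle\alpha_\pm,y-\tilde y\rangle\pm\sigma U_* .$$
At $\bar x$, the first term has absolute value at most $\sigma\mu/4$. So the function indexed by the sign of the answer is positive at $\bar x$, and the other is negative. Both have absolute value at most $2\sigma\mu$.

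Along the path $x_1,\dots,x_T$, both functions increase at rate at least $2s-O(\sigma)\ge s$ per unit length. Since $\|\bar x-x_{T-1}\|\ge\mu$, both are negative up to and including $x_{T-1}$.

By Prop. 4.1, the step therefore follows the timed orbit through $x_{T-1}$. Strictly between $x_{T-1}$ and $\bar x$, it hits the wall indexed by the answer. At that point $G$ and the other function $H_\pm$ are negative.

*After the readout.* Let $\tau\in\{2s,3s\}$ be the slope of the wall that was hit. The new unit direction is $u_\tau+O(\sigma)$, where
$$u_\tau=R_{f+\tau e}\,e=\frac{(1-\tau^2)e-2\tau f}{1+\tau^2}.$$
For $\tau'\in\{2s,3s\}$ and every $j$,
$$\langle u_\tau,f+\tau'e\rangle=\frac{\tau'(1-\tau^2)-2\tau}{1+\tau^2}\le-\frac s2,\qquad\langle u_\tau,f_j\rangle\le-\frac{2s}{\sqrt d}.$$
Together with (6), this shows that $H_+$, $H_-$ and every $G_{i,b}$ decrease for the rest of the step. There is no further collision, which proves (i).

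The step is as long as $T/\sigma$ flights, and the last collision occurs within the first $T$ flights. Hence
$$\mathrm{Refl}_{\mathcal D}(x,v)=x+\|v\|\,\big(u_\tau+O(\sigma)\big).$$
Finally, for $s\le1/3$,
$$\|u_{2s}-u_{3s}\|=\frac{2s}{\sqrt{(1+4s^2)(1+9s^2)}}\ge1.1\,s .$$
Compute the two candidates $x+\|v\|u_\tau$ to accuracy $\sigma\|v\|$. Any point within $s\|v\|/2$ of the endpoint is closer to the correct candidate. This proves (ii). ∎

## C Proofs near the Ball

### C.1 Proof of Prop. 5.1 and Remark 2

Scale so that $r_{\rm i}=1$, and assume that there is a collision. If $\nu$ is the outward unit normal at a collision point $y$, then $\langle\nu,y\rangle\ge1$ and $\|y-x\|\le\eta$. Since $\|x\|\le1+\eta$, the angle between $\nu$ and $x$ is at most $\theta$, where
$$\cos\theta=\frac{1-\eta}{1+\eta},\qquad\sin\theta=\frac{2\sqrt\eta}{1+\eta}.$$

At any time after the first collision, the velocity is $v-z$, where $z$ is a positive combination of such normals. Thus $z\ne0$, and $z$ also makes an angle at most $\theta$ with $x$. Conservation of speed gives $\|z\|^2=2\langle v,z\rangle$, which means $v-z=R_zv$. Therefore
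$$\|(v-z)-R_xv\|\le\|R_z-R_x\|\,\|v\|\le2\sin\theta\,\|v\|<4\sqrt\eta\,\|v\| .$$
Integrating over the remaining time gives the bound for the radial reflection. The first normal $\nu$ also satisfies $\|R_\nu-R_x\|\le2\sin\theta$, so the triangle inequality gives the bound $8\sqrt\eta$.

If $\eta\le1/6$, then $\theta<\pi/4$, and any two normals encountered have positive inner product. After a collision with a facet, the velocity component along its outward normal is negative. Later collisions only decrease this component, so the facet is not met again. ∎

### C.2 Proof of Theorem 5.2

Take a program from Lemma 1 and the circle clock. Choose a rational $s\in[\sqrt\eta/4,\sqrt\eta/3]$. Choose $\sigma$ of order $\ell/n$ with a small absolute constant, where $n$ is the total dimension. This dimension does not depend on $\sigma$. Apply Prop. 4.4 and put
$$\mathcal C=\mathcal D\cap\{z:\|z\|\le1+\eta/4\}.$$

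We have $\|w_k\|^2\le n$ and $\mu\le\sigma^3$, so $x=f+O(\sigma)$. The step does not reach the outer sphere, and it is the same in $\mathcal C$ as in $\mathcal D$. Since $\sqrt\eta/8\le s/2$, the requested approximation reveals the answer.

It remains to bound the radii. From $\|b\|\le7$ and $\mu\le\sigma\gamma$,
$$G(y,U)/\gamma\le\|y\|^2-1+7\sigma\|U\|,$$
so $\{G\le0\}$ contains the centred ball of radius $1-7\sigma$. Each half-space $\{H_\pm\le0\}$ contains $x$, and its outward unit normal $\nu$ satisfies
$$\langle\nu,x\rangle\ge(1+9s^2)^{-1/2}-O(\sigma)\ge(1+\eta/2)^{-1}-O(\sigma).$$
It therefore contains the centred ball of that radius. Consequently,
$$\frac{r_{\rm o}}{r_{\rm i}}\le\Big(1+\frac\eta4\Big)\Big(1+\frac\eta2\Big)+O(\sigma)\le1+\frac{7\eta}8+O(\sigma)\le1+\eta .$$
Also $r_{\rm i}\ge1/2$, so $\|v\|\le5\sigma\le\ell r_{\rm i}$.

(i) Use Lemma 1(a). The condition $G\le0$ is then a list of at most $72p$ convex quadratic inequalities, and the whole instance is built in polynomial time.

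(ii) By padding, some EXP-complete language is decidable in time $2^{O(N)}$. By the time hierarchy theorem (Hartmanis & Stearns, 1965), some language is decidable in time $2^{O(N)}$ but not in time $O(2^N)$. Apply Lemma 1(c) to the disjoint union of these two languages.

The program is fixed, and hence so are $h$ and $n$. The set $\mathcal C$ has the form (4) with $\lambda=\mu^2/\gamma$. This proves EXP-hardness.

Here $\sigma$ is a constant and $\log T=O(N)$. The instance consists of a constant number of rationals with $O(N)$ bits each, so $L=O(N)$. For small enough $c$, an $O(2^{cL})$-time algorithm would decide the language in time $O(2^N)$, a contradiction. ∎

## D Proofs for Linear Constraints

Both reductions use a program on bits, the polygon clock, and $s=1/3$. Relative error $1/6$ then reveals the answer. The set $\mathcal D$ is an intersection of at most $72pd(q-1)+2$ half-spaces, each containing $x$. By (6) and Prop. 4.4, every outward unit normal has the form
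$$\nu=\nu_0+O(\sigma),\qquad\nu_0\in\{f_1,\dots,f_d\}\cup\Big\{\frac{f+\tau e}{\sqrt{1+\tau^2}}:\tau=\tfrac23,\,1\Big\}. \tag{7}$$

### D.1 Proof of Theorem 6.1

**Hardness.** Use Lemma 1(a) with $q=2$ and $d=\lceil\log_2(T+1)\rceil$. Take $\sigma$ of order $\min\{\eta,(1-\eta)\ell\}/n$ with a small absolute constant. Translate the construction so that $x=(1-\eta/2)(1,\dots,1)$, and let $\mathcal C=\mathcal D\cap[-1,1]^n$. The step does not reach the facets of the cube.

Every $\nu_0$ in (7) is a unit vector with nonnegative coordinates, so
$$\langle\nu,x\rangle-(1-\eta)\|\nu\|_1\ge\frac\eta2\|\nu_0\|_1-O(\sigma\sqrt n)>0 .$$
Each half-space of $\mathcal D$ therefore contains $(1-\eta)[-1,1]^n$. In particular $r_{\rm i}\ge1-\eta$, and so $\|v\|\le\ell r_{\rm i}$.

At each collision point $x_k$,
$$G_{i,b}(x_k)=g_i(y_k)+\mu^2\big(\langle b,w_k\rangle-14\big)$$
in the untranslated coordinates. Both terms are nonpositive, and they vanish together for exactly one pair $(i,b)$. Exactly one constraint is also tight at the readout collision, and none is tight at the two ends.

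All these points and all constraint coefficients are rational, with a uniform polynomial bound on their bit length. Every nonzero distance from such a point to a constraint hyperplane is therefore at least $2^{-\mathrm{poly}}$. The reduction can supply this bound as $\delta$.

**Polynomial space.** We may assume $\delta\le\|v\|$. Use a time grid of spacing $\Delta=1/\lceil8\|v\|/\delta\rceil$.

Consider the start, the collisions and the end as *events*. Consecutive collisions occur on different hyperplanes. So each collision is at distance at least $\delta$ from its neighbouring events, and is separated from them by time at least $8\Delta$. The normal speed at each collision is at least $\delta$, because the distance to that hyperplane falls from at least $\delta$ to zero in time at most $1$.

Store the current flight as $t\mapsto a+tu$. A collision applies an affine reflection to $a$ and its linear part to $u$. Both maps are isometries, so rounding errors only add over the at most $1/\Delta$ updates. Polynomially many bits therefore keep all computed positions and signed distances accurate to $\varepsilon=\delta\Delta/3$.

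At each grid time, reflect the stored flight in a constraint if its computed signed distance is below $-\varepsilon$. By induction on the collisions, this reproduces the true sequence:

- No constraint triggers before the next true collision.
- Within time $2\Delta$ after that collision, there is a grid time at which the unreflected flight has signed distance at most $-\delta\Delta=-3\varepsilon$ from the correct hyperplane. That constraint triggers no later than this time.
- During this interval, all other signed distances are at least $3\delta/4$, and the next event has not yet occurred.

The final value $a+u$ is within $\varepsilon\le\|v\|/6$ of the endpoint, and the algorithm uses polynomial space. ∎

### D.2 Proof of Theorem 6.2

Fix $k$ and apply Lemma 1(b) to a $k$-SAT formula on $N$ variables, so that $T=2^N\mathrm{poly}(N)$. Let $q$ be the least power of two with $q^d>T$. Then $q\le2^{N/d}\mathrm{poly}(N)$.

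Fix a rational $R$ with $\sqrt d<R<\kappa$. Translate the construction so that $x=f_1+\dots+f_d$, and put $\mathcal C=\mathcal D\cap\{z:\|z\|\le R\}$.

Each $\nu_0$ in (7) satisfies
$$\langle\nu_0,x\rangle\ge\min\{1,\sqrt{d/2}\}=1 .$$
Hence $r_{\rm i}\ge1-O(\sigma\sqrt d)$. For a sufficiently small constant $\sigma$, we have $r_{\rm o}/r_{\rm i}\le\kappa$ and $\|v\|\le\ell r_{\rm i}$, and the step avoids the sphere.

The instance has $q\,\mathrm{poly}(N)$ constraints in dimension $\mathrm{poly}(N)$, with $\mathrm{poly}(N)$ bits per coefficient. Both its length and its construction time are at most $2^{N/d}\mathrm{poly}(N)$. Since $d-\epsilon>1$, an $O(L^{d-\epsilon})$-time algorithm would decide $k$-SAT in time
$$2^{(1-\epsilon/d)N}\,\mathrm{poly}(N).$$
The saving $\epsilon/d$ does not depend on $k$, which contradicts SETH. ∎
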